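\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\scriptF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A short proof of concavity for the\\ reweighted Kikuchi approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Loh and Wibisono showed that the reweighted Kikuchi entropy is concave if every upward-closed family of regions has nonnegative total weight. Their proof matches negative weights against positive ones by a weighted form of Hall's theorem. We give a proof that uses only Jensen's inequality and a sum over level sets, with no matching, flow or duality argument. The original statement asserts strict concavity, which is false in general; we give a counterexample and prove sharp replacements. We also show that the condition on the weights is necessary on every region graph, extending the known converse for two layers. Finally, we include a short derivation of the polytope of concavity in the pairwise case.
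\end{abstract}

\section{Introduction}

Variational methods estimate the log partition function of a graphical model by maximizing a tractable objective. In the approximation of Kikuchi~\cite{Kik51}, brought to graphical models by Yedidia et al.~\cite{YFW05}, the entropy is replaced by a signed combination of entropies of small regions. Some coefficients are negative, so the objective can have several local maxima, and one would like to know which coefficients make it concave.

Pakzad and Anantharam~\cite{PA05} found a sufficient condition for the classical coefficients, and Wainwright et al.~\cite{WJW05} treated coefficients obtained by averaging over spanning trees. The main theorem of Loh and Wibisono~\cite[Theorem 1]{LW14} covers arbitrary real weights and contains both concavity results. Its proof, which follows~\cite{PA05}, rewrites the Kikuchi entropy as a nonnegative combination of entropies and conditional entropies. Most of the work lies in showing that such a rewriting exists. For this, Hall's marriage theorem is extended to rational weights by duplicating vertices, and then to real weights by approximation and compactness. Heskes et al.~\cite{HAK03,Hes06} use the same rewriting, but take its existence as their hypothesis. Converses are known for two-layer region graphs, by graph zeta functions in the unweighted case~\cite{WF11} and by a Hessian computation in the weighted case~\cite{LW14}.

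In this paper, we show that the rewriting can be dropped. Mixing two pseudomarginals produces a gain in entropy on each region, and a larger region gains at least as much as a smaller one. The regions whose gain exceeds a given level therefore form an upward-closed family. By hypothesis this family has nonnegative weight, and integrating over the level proves concavity.

Both ingredients are classical. The first is the data processing inequality~\cite{CT06}, and the second is the layer-cake formula, used as in the theory of stochastic orders. The closest earlier use of these ideas that we know is in quantum information. Ibinson et al.~\cite{ILW07} showed that the cone of monotone relative entropy vectors is generated by indicators of upward-closed families. Alhejji and Smith~\cite{AS18} combined this with Farkas' lemma and secret sharing to classify the entropy formulas that are monotone under local operations. Our observation is that the level sets of the entropy gains prove the concavity theorem directly.

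One correction is needed. The theorem in~\cite{LW14} is printed with the conclusion ``strictly concave,'' and this fails already for the ordinary Bethe entropy of a triangle. We prove concavity under exactly the original hypothesis. We prove strict concavity for exactly those weights for which it holds over every alphabet, and we determine when it holds on the positive pseudomarginals. We also prove a converse for any number of layers and any alphabet, which appears to be new.

Section~\ref{SecBackground} fixes notation, Section~\ref{SecMain} states the results, and Section~\ref{SecDiscussion} concludes. Proofs are in the Appendix. The proof of the main theorem is Appendix~\ref{AppMain}, which depends on no other result in the paper.

\section{Background and problem setup}
\label{SecBackground}

We keep the notation of~\cite{LW14} where possible.

\subsection{Region graphs}

Let $V$ be a finite set of variables with values in a finite alphabet $\X$, where $|\X|\ge 2$. We label two of the letters $0$ and $1$. Let $R$ be a family of nonempty subsets of $V$, called \emph{regions}. Two regions are adjacent in the \emph{region graph} when one contains the other. The \emph{forebears} of $S\subseteq R$ are
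\[
\scriptF(S):=\{s\in R\colon r\subseteq s \text{ for some } r\in S\}.
\]
Call $U\subseteq R$ an \emph{upper set} if $\scriptF(U)=U$. The upper sets are precisely the families of the form $\scriptF(S)$. For weights $\rho\in\mathbb{R}^R$, write $\rho(U):=\sum_{r\in U}\rho_r$.

In the \emph{Bethe case}, $R=V\cup F$ consists of the singletons and a family $F$ of hyperedges of size at least two, none of which contains another.

\subsection{Reweighted Kikuchi approximation}

A \emph{pseudomarginal} $\tau=(\tau_r)_{r\in R}$ assigns to each region a probability distribution $\tau_r$ on $\X^r$. It is \emph{locally consistent} if $\tau_r$ is the marginal of $\tau_s$ whenever $r\subseteq s$, and \emph{positive} if all its entries are positive. The locally consistent pseudomarginals form a polytope $\Delta_R^K$. Those that are the marginals of a single distribution on $\X^V$ form the marginal polytope $\Delta_R\subseteq\Delta_R^K$.

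With $H_r(\tau_r):=-\sum_{x_r}\tau_r(x_r)\log\tau_r(x_r)$ and $0\log 0=0$, the \emph{Kikuchi entropy} is
\[
H(\tau;\rho):=\sum_{r\in R}\rho_r H_r(\tau_r).
\]
For log potentials $\theta$, the log partition function is approximated by the maximum over $\Delta_R^K$ of
\[
B_{\theta,\rho}(\tau):=\langle\theta,\tau\rangle+H(\tau;\rho).
\]
The first term is linear, so concavity of the objective depends only on $H(\tau;\rho)$.

\section{Main results and consequences}
\label{SecMain}

We begin with the concavity theorem and its converse. We then examine strictness and the geometry of the admissible weights.

\subsection{Sufficient conditions for concavity}
\label{SecSuff}

The following is Theorem 1 of~\cite{LW14}, with its strictness assertion corrected.

\begin{theorem}
\label{ThmMain}
Suppose that
\begin{equation}
\label{EqnCond}
\rho(\scriptF(S))\ge 0\qquad\text{for all } S\subseteq R.
\end{equation}
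Then $H(\tau;\rho)$ is concave on $\Delta_R^K$. If the inequality is strict for every nonempty $S$, then $H(\tau;\rho)$ is strictly concave on $\Delta_R^K$.
\end{theorem}

The proof, in Appendix~\ref{AppMain}, comes down to the identity
\[
\sum_{r\in R}\rho_r J_r=\int_0^\infty \rho\big(\{r\colon J_r>t\}\big)\,dt,
\]
where $J_r\ge0$ is the entropy gained on region $r$ by mixing. We need only that $J_r\le J_s$ for $r\subseteq s$. This is equivalent to the concavity of conditional entropy, which the earlier proofs also use. The identity thus replaces the whole combinatorial part of those proofs.

Condition~\eqref{EqnCond} alone cannot give strict concavity, since it allows $\rho=0$. The failure also occurs for standard weights.

\begin{example}
\label{ExaTriangle}
Let $R$ consist of the vertices and edges of a triangle, with the usual Bethe weights: $-1$ on vertices and $1$ on edges. Any $k$ vertices meet at least $k$ edges, so~\eqref{EqnCond} holds. Put mass $t$ on $(1,1,1)$ and mass $1-t$ on $(0,0,0)$. All six regions then have the same entropy, so $H(\tau;\rho)=0$ along the whole segment $0\le t\le1$.
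\end{example}

The argument in~\cite{LW14} treats each conditional entropy as strictly concave. However, $H(X_2\mid X_1)$ stays constant as the law of $X_1$ varies, if $X_2$ is uniform and independent of $X_1$. That argument does correctly establish concavity.

\subsection{Necessary conditions for concavity}
\label{SecNec}

The converse holds on every region graph, and it requires concavity only on the smaller polytope $\Delta_R$.

\begin{theorem}
\label{ThmNec}
If $H(\tau;\rho)$ is concave on $\Delta_R$, then~\eqref{EqnCond} holds. Hence concavity on $\Delta_R$, concavity on $\Delta_R^K$, and condition~\eqref{EqnCond} are equivalent.
\end{theorem}

The proof, in Appendix~\ref{AppNec}, tests concavity on one segment for each upper set. Specializing to two layers recovers Theorem 2 of~\cite{LW14} and the concavity assertion of Corollary 1 there (see Appendix~\ref{AppBethe}).

\begin{corollary}
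\label{CorBethe}
In the Bethe case, $H(\tau;\rho)$ is concave on $\Delta_R^K$ if and only if $\rho_\alpha\ge0$ for all $\alpha\in F$ and
\begin{equation}
\label{EqnBethe}
\sum_{i\in W}\rho_i+\sum_{\alpha\in F\colon\alpha\cap W\ne\emptyset}\rho_\alpha\ge0\qquad\text{for all } W\subseteq V.
\end{equation}
\end{corollary}

\subsection{Conditions for strict concavity}
\label{SecStrict}

The next proposition, proved in Appendix~\ref{AppSharp}, shows that the strictness hypothesis in Theorem~\ref{ThmMain} is the weakest possible one that involves only $R$ and $\rho$.

\begin{proposition}
\label{PropSharp}
Suppose~\eqref{EqnCond} holds and $\rho(U)=0$ for some nonempty upper set $U$. If either (i) $|\X|\ge2^{|U|}$ or (ii) we are in the Bethe case, then $H(\tau;\rho)$ is not strictly concave on $\Delta_R^K$.
\end{proposition}

The segment in Example~\ref{ExaTriangle} contains no positive point. On positive pseudomarginals there is a weaker criterion, which is exact for every alphabet. For nonempty $A\subseteq V$, let $R_A:=\{r\in R\colon A\subseteq r\}$. A \emph{block} is a connected component of the subgraph of the region graph induced by some nonempty $R_A$. Every block is an upper set.

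\begin{theorem}
\label{ThmInterior}
Suppose~\eqref{EqnCond} holds. If every block has positive weight, then $H(\tau;\rho)$ is strictly concave on every segment in $\Delta_R^K$ that contains a positive point. Otherwise, it is constant on some nondegenerate segment of positive points of $\Delta_R^K$.
\end{theorem}

The proof is in Appendix~\ref{AppInterior}. Every block has positive weight in two standard settings:
\begin{itemize}
\item In the Bethe case, take $\rho_\alpha>0$ and $\rho_i=1-\sum_{\alpha\ni i}\rho_\alpha$. The blocks are the families $R_{\{i\}}$, of weight $1$, and the families $\{\alpha\}$, of weight $\rho_\alpha$.
\item Let $R$ be closed under nonempty intersections, and take the overcounting numbers, defined by $\rho(\scriptF(\{r\}))=1$ for all $r$. Each nonempty $R_A$ has a least element, so it is a single block of weight $1$.
\end{itemize}

Strictness is used in~\cite{LW14} to obtain uniqueness for the reweighted sum product algorithm, whose fixed points give positive stationary points of the objective. Theorem~\ref{ThmInterior} suffices to make the resulting pseudomarginal unique (see Appendix~\ref{AppUnique}).

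\begin{corollary}
\label{CorUnique}
Under~\eqref{EqnCond}, any positive stationary point of $B_{\theta,\rho}$ on $\Delta_R^K$ is a global maximizer. If every block has positive weight, it is the only maximizer.
\end{corollary}

\subsection{Polytope of concavity}
\label{SecPolytope}

Consider the Bethe case with $\rho_i=1-\sum_{\alpha\ni i}\rho_\alpha$. By Corollary~\ref{CorBethe}, the hyperedge weights in $[0,1]^F$ that give a concave entropy form the polytope
\[
\C:=\Big\{\rho\in[0,1]^F\colon \sum_{\alpha\colon\alpha\cap W\ne\emptyset}(|\alpha\cap W|-1)\rho_\alpha\le|W|\ \text{ for all } W\subseteq V\Big\}.
\]
Let $\F$ be the set of indicators $1_{F'}$ of those $F'\subseteq F$ for which the incidence graph on $V\cup F'$ has at most one cycle in each component.

\begin{theorem}[{\cite[Theorem 3]{LW14}}]
\label{ThmPolytope}
We have $\conv(\F)\subseteq\C$, with equality when all hyperedges have size two.
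\end{theorem}

The equality is an instance of Edmonds' description of matroid polytopes~\cite{Edm70}, for the bicircular matroid. For completeness, Appendix~\ref{AppPolytope} proves it from scratch by the standard uncrossing argument, for which we claim no novelty.

\section{Discussion}
\label{SecDiscussion}

Upper sets enter the concavity condition because they are the level sets of the entropy gained by mixing. This accounts for sufficiency without any decomposition of the entropy, and the equality case of the same argument governs strictness. The decomposition remains useful as a certificate, since it can be found by linear programming~\cite{HAK03}.

We have not characterized strict concavity on the closed polytope for a fixed small alphabet outside the Bethe case. The proof of Proposition~\ref{PropSharp} suggests that this question is tied to the existence of secret sharing schemes with small shares.

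\appendix

\section{Proofs for Section~\ref{SecSuff}}

\subsection{Proof of Theorem~\ref{ThmMain}}
\label{AppMain}

Fix $\tau^0,\tau^1\in\Delta_R^K$ and $\lambda\in(0,1)$. Put $\tau:=(1-\lambda)\tau^0+\lambda\tau^1$ and
\[
J_r:=H_r(\tau_r)-(1-\lambda)H_r(\tau^0_r)-\lambda H_r(\tau^1_r).
\]
Concavity is the assertion that $\sum_r\rho_rJ_r\ge0$.

Given regions $r\subseteq s$, draw a bit $Y$ with mean $\lambda$, and then draw $X_s$ from $\tau_s^Y$. By local consistency, the subvector $X_r$ has conditional law $\tau_r^Y$. Let $f_r(x_r):=\lambda\tau^1_r(x_r)/\tau_r(x_r)$, defined where $\tau_r(x_r)>0$, be the probability that $Y=1$ given $X_r=x_r$. Writing $h$ for the binary entropy function, the chain rule gives
\begin{equation}
\label{EqnGain}
J_r=H(X_r)-H(X_r\mid Y)=H(Y)-H(Y\mid X_r)=h(\lambda)-\E\,h(f_r(X_r)),
\end{equation}
and likewise for $s$. Since $\E f_r(X_r)=\lambda$ and $\E[f_s(X_s)\mid X_r]=f_r(X_r)$, Jensen's inequality for the concave function $h$ yields
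\begin{equation}
\label{EqnMonotone}
0\le J_r\le J_s.
\end{equation}

Hence $U_t:=\{r\in R\colon J_r>t\}$ is an upper set for every $t$, and by~\eqref{EqnCond},
\begin{equation}
\label{EqnLayer}
\sum_{r\in R}\rho_rJ_r=\sum_{r\in R}\rho_r\int_0^\infty\one\{J_r>t\}\,dt=\int_0^\infty\rho(U_t)\,dt\ge0.
\end{equation}

If $\tau^0\ne\tau^1$, then some $J_r$ is positive, because $H_r$ is strictly concave. So $U_t$ is nonempty for $0\le t<J_r$. If every nonempty upper set has positive weight, the integral is therefore positive. \qed

\section{Proofs for Section~\ref{SecNec}}

\subsection{Proof of Theorem~\ref{ThmNec}}
\label{AppNec}

We use the infinite slope of $-z\log z$ at zero, a familiar tool for studying free energies near the boundary (cf.~\cite{YFW05}).

Fix an upper set $U$. Let $\mu$ be the uniform distribution on the configurations $1_A\in\{0,1\}^V$ with $A\in(R\setminus U)\cup\{\emptyset\}$. A region lies inside such an $A$ exactly when it is not in $U$. Thus
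\[
\mu_r(1,\dots,1)=0\quad\Longleftrightarrow\quad r\in U.
\]
Let $\delta$ be the point mass at $1_V$, let $\tau^\epsilon\in\Delta_R$ be the marginals of $(1-\epsilon)\mu+\epsilon\delta$, and put $g(\epsilon):=H(\tau^\epsilon;\rho)$.

For $r\in U$, the entry $\tau_r^\epsilon(1,\dots,1)$ equals $\epsilon$. Every other entry of $\tau^\epsilon$ is affine in $\epsilon$, and is either identically zero or positive at $\epsilon=0$. Since $-z\log z$ is differentiable for $z>0$,
\[
g(\epsilon)-g(0)=\rho(U)\,\epsilon\log(1/\epsilon)+O(\epsilon).
\]
By concavity, the left side is at least $\epsilon(g(1)-g(0))$. Dividing by $\epsilon\log(1/\epsilon)$ and letting $\epsilon\downarrow0$ gives $\rho(U)\ge0$. The equivalence now follows from Theorem~\ref{ThmMain} and $\Delta_R\subseteq\Delta_R^K$. \qed

\subsection{Proof of Corollary~\ref{CorBethe}}
\label{AppBethe}

The stated inequalities are~\eqref{EqnCond} for $S=\{\alpha\}$ and for $S=W$. They imply all the others, because an upper set whose singletons are $W$ is the disjoint union of $\scriptF(W)$ and a set of hyperedges. Now apply Theorem~\ref{ThmNec}. \qed

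\section{Proofs for Section~\ref{SecStrict}}

\subsection{Proof of Proposition~\ref{PropSharp}}
\label{AppSharp}

(i) We use the secret sharing scheme of Ito et al.~\cite{ISN89}, as Alhejji and Smith~\cite{AS18} do. Let $Y$ be a fair bit. Given $Y$, choose for each $u\in U$, independently, a uniformly random bit string $(b_{u,i})_{i\in u}$ of parity $Y$. Let $X_i$ be the list of the bits $b_{u,i}$ with $i\in u\in U$, encoded as a letter of $\X$. Let $\tau^y$ be the marginals of $X$ given $Y=y$.

If $r\in U$, then $X_r$ determines $Y$; in particular, $\tau^0\ne\tau^1$. If $r\notin U$, then $r$ misses a vertex of every $u\in U$, so $X_r$ is independent of $Y$. By~\eqref{EqnGain} with $\lambda=\frac12$, we get $\sum_r\rho_rJ_r=\rho(U)\log2=0$.

(ii) Let $W$ be the set of singletons in $U$. The weight $\rho(U)=0$ is the sum of $\rho(\scriptF(W))$ and the weights of the remaining hyperedges of $U$. These terms are nonnegative, so they all vanish.

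If $W\ne\emptyset$, put mass $t$ on the configuration $1_W$ and mass $1-t$ on the zero configuration. The Kikuchi entropy is $\rho(\scriptF(W))h(t)=0$ for all $t\in[0,1]$.

If $W=\emptyset$, then some hyperedge $\alpha$ has $\rho_\alpha=0$. Keep all other regions uniform, and move $\tau_\alpha$ linearly from the uniform distribution on $\X^\alpha$ to the uniform distribution on constant configurations. This preserves local consistency and leaves $H(\tau;\rho)$ unchanged. \qed

\subsection{Proof of Theorem~\ref{ThmInterior}}
\label{AppInterior}

Suppose every block has positive weight. If a segment contains a positive point, then all its interior points are positive. So, in the notation of Appendix~\ref{AppMain}, we may assume that $\tau^0\ne\tau^1$ and that $\tau$ is positive. Let $m:=\max_rJ_r>0$ and $U:=\{r\colon J_r=m\}$. Then $U_t=U$ for all $t$ slightly below $m$. By~\eqref{EqnLayer}, it suffices to prove $\rho(U)>0$. We do so by showing that each connected component $D$ of $U$ is a block.

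Regard each $f_r$ as a function on $\X^V$. Since $h$ is strictly concave and $\tau$ is positive, the equality case of Jensen's inequality in~\eqref{EqnMonotone} reads
\[
J_r=J_s\quad\Longleftrightarrow\quad f_r=f_s\qquad(r\subseteq s).
\]
So all regions of $D$ share one function $f$, which is nonconstant because $m>0$. Let $A\ne\emptyset$ be the set of coordinates on which $f$ depends. Then $D$ is a connected subset of $R_A$.

Let $r\in R_A$ be adjacent to some $s\in D$. If $r\supseteq s$, then $J_r=m$ by~\eqref{EqnMonotone}. If $r\subseteq s$, then $f_s=f$ depends only on $x_r$, so $f_r=\E[f_s\mid X_r]=f_s$ and again $J_r=m$. In both cases $r\in D$. Hence $D$ is a whole component of $R_A$, as required.

Conversely, suppose a component $D$ of some $R_A$ has $\rho(D)=0$. Let $\chi(x):=\one\{x=0\}-\one\{x=1\}$ on $\X$, and for $|t|\le\frac12$ define
\[
\tau^t_r(x_r):=
\begin{cases}
|\X|^{-|r|}\big(1+t\prod_{i\in A}\chi(x_i)\big), & r\in D,\\
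|\X|^{-|r|}, & r\notin D.
\end{cases}
\]
These are positive distributions. To check local consistency, let $r\subseteq s$.
\begin{itemize}
\item If $s\notin D$, then $r\notin D$, and both distributions are uniform.
\item If $s\in D$ and $A\subseteq r$, then $r\in D$, and marginalizing preserves the product term.
\item If $s\in D$ and $A\not\subseteq r$, then $r\notin D$, and summing over a coordinate of $A\setminus r$ cancels the product term.
\end{itemize}
For $r\in D$, the law of $x_A$ does not depend on $r$, and the other coordinates are uniform and independent of $x_A$. So $H_r(\tau_r^t)-H_r(\tau_r^0)$ takes the same value for all $r\in D$, and it is zero for $r\notin D$. As $\rho(D)=0$, the entropy $H(\tau^t;\rho)$ is constant in $t$. \qed

\subsection{Proof of Corollary~\ref{CorUnique}}
\label{AppUnique}

On the segment from the stationary point to any other point of $\Delta_R^K$, the objective has initial derivative zero. It is concave by Theorem~\ref{ThmMain}, hence nonincreasing. If every block has positive weight, it is strictly concave by Theorem~\ref{ThmInterior}, hence strictly decreasing. \qed

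\section{Proof of Theorem~\ref{ThmPolytope}}
\label{AppPolytope}

A connected graph has at most one cycle exactly when it has no more edges than vertices. Let $1_{F'}\in\F$ and $W\subseteq V$, and let $F'_W$ be the set of hyperedges of $F'$ that meet $W$. The incidence graph on $W\cup F'_W$ has at most one cycle per component, so
\[
\sum_{\alpha\in F'_W}|\alpha\cap W|\le|W|+|F'_W|.
\]
This is the inequality of $\C$ indexed by $W$. Hence $\conv(\F)\subseteq\C$.

Now let all hyperedges have size two. The inequalities become $\sigma(W):=|W|-\rho(E(W))\ge0$, where $E(W)$ is the set of edges inside $W$. Every integer point $1_{F'}$ of $\C$ lies in $\F$, as one sees by letting $W$ range over the components of the graph $(V,F')$. It remains to show that a point $\rho\in\C$ with a fractional edge $e$, meaning $0<\rho_e<1$, is not extreme.

Call $W$ \emph{tight} if $\sigma(W)=0$. Comparing the contributions of each edge gives
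\[
\sigma(W\cap W')+\sigma(W\cup W')\le\sigma(W)+\sigma(W'),
\]
so intersections of tight sets are tight. If no tight set contains a fractional edge, then $\rho\pm\epsilon1_e\in\C$ for small $\epsilon>0$.

Otherwise, let $W$ be minimal among the tight sets that contain a fractional edge. Since $\rho(E(W))=|W|$ is an integer, $W$ contains two fractional edges $e\ne e'$. If a tight set $W'$ contains either of them, so does the tight set $W\cap W'$, and minimality forces $W\subseteq W'$. Thus each tight set contains both edges or neither, and $\rho\pm\epsilon(1_e-1_{e'})\in\C$ for small $\epsilon>0$. In both cases $\rho$ is not extreme. \qed

\end{document}
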